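\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Similarity function}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\Rtrue}{\mathcal{R}^{\ell}}
\newcommand{\Remp}{\hat{\mathcal{R}}^{\ell}}

\title{A Level-Set Proof of the Robustness Bound for\\ $(\epsilon,\gamma,\tau)$-Good Similarity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many classifiers see their data only through a similarity function, so it matters how the regularity of this function affects generalization. \citet{nicolae} gave a bound of this kind for linear classifiers built on $(\epsilon,\gamma,\tau)$-good similarities. Its proof decomposes the risk into conditional expectations over the cells of a partition and then calls on a multinomial concentration inequality. In this paper, we give a simpler, self-contained proof of the same bound, with the same constants. We enclose each level set of the loss in a union of cells and integrate over the level. The only probabilistic tools are Markov's inequality and the union bound.
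\end{abstract}

\section{Introduction}

A natural way to classify an object is to compare it with some landmarks and take a weighted vote. \citet{balcan} gave this method a theory which applies to bounded similarities, whether or not they are kernels. \citet{nicolae} then bounded the gap between the true and empirical losses of the resulting classifier in terms of the Lipschitz constant of the similarity. Their proof goes through the algorithmic robustness theorem of \citet{xu}, and hence through the Bretagnolle--Huber--Carol inequality for multinomial vectors.

In this paper, we observe that the tails of the true and empirical loss distributions are easier to compare than their means. The comparison of the tails is a set inclusion, and the bound of \citet{nicolae} is its integral. The same lines prove the general theorem of \citet{xu} and give a guarantee on the classification error.

\section{Notations and Related Work}

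Let $P$ be a distribution on $\mathcal{Z}=\mathcal{X}\times\{-1,1\}$, where $\mathcal{X}$ lies in the Euclidean unit ball of $\mathbb{R}^d$. We write $\z=(\x,y)$ for an example. The training set $\mathcal{S}$ consists of $d_l$ independent draws from $P$, and $\hat P(U)$ is the fraction of them that fall in $U$. A similarity is a map $K_{\A}:\mathcal{X}\times\mathcal{X}\to[-1,1]$, which may depend on a matrix $\A$. It is $l$-Lipschitz in its first argument, for a given norm, if $|K_{\A}(\x,\x'')-K_{\A}(\x',\x'')|\le l\|\x-\x'\|$ for all $\x,\x',\x''$. All sets and functions are assumed measurable.

\citet{balcan} call $K_{\A}$ $(\epsilon,\gamma,\tau)$-good if the label-weighted average similarity to some family of reasonable points, of mass at least $\tau$, predicts the label with expected hinge loss at most $\epsilon$ at margin $\gamma$. This property motivates the following learning rule, but the bound studied here does not depend on it. Given landmarks $\x'_1,\dots,\x'_{d_u}$, set
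\[
h(\x)=\sum_{j=1}^{d_u}\alpha_jK_{\A}(\x,\x'_j),\qquad
\ell(\A,\al,\z)=\max\bigl(0,\,1-y\,h(\x)\bigr).
\]
Let $\Rtrue$ and $\Remp$ be the means of $\ell(\A,\al,\cdot)$ under $P$ and $\hat P$. The weights are learned by solving
\begin{equation}\label{eq:lp}
\min_{\al}\ \Remp\qquad\text{s.t.}\quad\|\al\|_1\le 1/\gamma .
\end{equation}

The analysis of Problem~\eqref{eq:lp} in \citet{nicolae} follows \citet{xu}. One partitions $\mathcal{Z}$ into cells $C_1,\dots,C_M$ on which the loss varies little, and introduces the hybrid risk $\sum_i\hat P(C_i)\,\mathbb{E}[\ell\mid C_i]$. Its distances to $\Remp$ and to $\Rtrue$ are estimated separately, cell by cell. The second estimate leaves the multinomial deviation $\sum_i|\hat P(C_i)-P(C_i)|$, for which one quotes the Bretagnolle--Huber--Carol inequality \citep[Proposition~A.6.6]{vdv}. That inequality is in turn proved by rewriting the deviation as a maximum over unions of cells, and applying the union bound and Hoeffding's inequality. The deviation can also be handled with McDiarmid's inequality and a variance computation \citep{berend}. \citet{kawaguchi} and \citet{than} refine the decomposition and obtain data-dependent bounds, through longer arguments.

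Our proof keeps the union bound over unions of cells from this chain. It needs no conditional expectation, hybrid risk or multinomial deviation, and it does without the inequalities of Hoeffding and McDiarmid. Its ingredients are classical. Enlarging a set to a union of cells and integrating over level sets are familiar from the study of the Prokhorov distance \citep{dudley68,dudley69}, and \citet{kp} compare margin distributions in the related L\'evy distance. The exponential estimate is the method of \citet{chernoff}, in the elementary form available for lower tails of nonnegative variables \citep[see][]{maurer}.

\section{Consistency Guarantees}

This section proves the generalization bound for Problem~\eqref{eq:lp} without using any of the results above. We fix a partition of $\mathcal{Z}$ into $M$ cells, independently of $\mathcal{S}$. It is convenient to phrase robustness for a single function.

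\begin{definition}[after \citealp{xu}]
Let $\eta\ge0$. A function $f:\mathcal{Z}\to\mathbb{R}$ is $\eta$-robust on $\mathcal{S}$ if $|f(\z)-f(\z')|\le\eta$ whenever $\z\in\mathcal{S}$ and $\z'\in\mathcal{Z}$ lie in the same cell.
\end{definition}

An algorithm is $(M,\epsilon(\cdot))$-robust in the sense of \citet{xu} exactly when, for some such partition, the loss of its output is $\epsilon(\mathcal{S})$-robust on every $\mathcal{S}$. Given $\delta\in(0,1)$ (there is nothing to prove for $\delta\ge1$), we put
\[
t=\sqrt{\frac{2M\ln2+2\ln(1/\delta)}{d_l}},\qquad\text{so that}\qquad 2^Me^{-d_lt^2/2}=\delta .
\]
We first compare the tails.

\begin{theorem}\label{thm:tails}
With probability at least $1-\delta$, for every $\eta\ge 0$, every $f$ that is $\eta$-robust on $\mathcal{S}$ and every $s\in\mathbb{R}$,
\[
P(f\ge s+\eta)\le\hat P(f\ge s)+t .
\]
\end{theorem}

\begin{proof}
For a fixed set $U$ with $P(U)=p$,
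\begin{equation}\label{eq:markov}
\Pr\bigl[\hat P(U)<p-t\bigr]\le e^{d_lt(p-t)}\bigl(1-p+pe^{-t}\bigr)^{d_l}\le e^{-d_lt^2/2}.
\end{equation}
The first inequality is Markov's, applied to $e^{-td_l\hat P(U)}$, a product of $d_l$ independent factors of mean $1-p+pe^{-t}$. The second holds because $1-p+pe^{-t}\le1-pt+t^2/2\le e^{-pt+t^2/2}$. There are at most $2^M$ unions of cells, so with probability at least $1-\delta$ they all satisfy $P(U)\le\hat P(U)+t$.

On this event, let $U$ be the union of the cells that contain no training example with $f<s$. Then
\begin{equation}\label{eq:chain}
P(f\ge s+\eta)\le P(U)\le\hat P(U)+t\le\hat P(f\ge s)+t .
\end{equation}
For the first inequality, if $f(\z')\ge s+\eta$, then by robustness every training example in the cell of $\z'$ has $f\ge s$, so $\z'\in U$. The last inequality holds by the definition of $U$.
\end{proof}

Integrating over $s$ now gives the main theorem of \citet[Theorem~3]{nicolae}.

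\begin{theorem}\label{thm:main}
Suppose that $K_{\A}$ is $l$-Lipschitz in its first argument, and that any two examples $(\x,y)$, $(\x',y')$ of the same cell satisfy $y=y'$ and $\|\x-\x'\|\le\rho$. Let $B=1+1/\gamma$. With probability at least $1-\delta$, for all landmarks and all $\al$ with $\|\al\|_1\le1/\gamma$, and in particular for any solution of Problem~\eqref{eq:lp},
\[
|\Rtrue-\Remp|\le\frac1\gamma\,l\rho+B\sqrt{\frac{2M\ln2+2\ln(1/\delta)}{d_l}} .
\]
\end{theorem}

\begin{proof}
Let $f=\ell(\A,\al,\cdot)$ and $\eta=l\rho/\gamma$. Since $|h|\le\|\al\|_1\le1/\gamma$, we have $0\le f\le B$. Within a cell the label is constant, so, as in \citet{nicolae},
\[
|f(\z)-f(\z')|\le|h(\x)-h(\x')|\le\|\al\|_1\,l\,\|\x-\x'\|\le\eta .
\]
Thus $f$ is $\eta$-robust, and on the event of Theorem~\ref{thm:tails},
\begin{equation}\label{eq:integrate}
\Rtrue-\eta\le\int_0^BP(f-\eta\ge s)\,ds\le\int_0^B\bigl(\hat P(f\ge s)+t\bigr)\,ds=\Remp+Bt .
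\end{equation}
Both ends of line~\eqref{eq:integrate} use $\int_0^B\mathbf{1}[u\ge s]\,ds=\max(0,u)$, valid for $u\le B$. The function $B-f$ is also $\eta$-robust with values in $[0,B]$. On the same event, the same line applied to it gives $\Remp-\eta\le\Rtrue+Bt$.
\end{proof}

The two terms of the bound are the two shifts in Theorem~\ref{thm:tails}. A mean is the area under a tail curve of height at most $1$ and width $B$. Moving the curve sideways by $\eta$ changes this area by at most $\eta$, and raising it by $t$ adds $Bt$.

Note that line~\eqref{eq:integrate} uses only the robustness of $f$ and its range, and that $\eta$ may depend on $\mathcal{S}$. It therefore gives $|\Rtrue-\Remp|\le\epsilon(\mathcal{S})+Bt$ for every $(M,\epsilon(\cdot))$-robust algorithm with loss in $[0,B]$, which is the theorem of \citet{xu}. In particular, the bound holds for the learned classifier if one assumes only that Problem~\eqref{eq:lp} is $(M,l\rho/\gamma)$-robust, whatever the shape of the cells.

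The statement of Theorem~\ref{thm:tails} is essentially the quantile bound of \citet{xu}, written in terms of tails. There it is a separate extension, drawn from a more general result whose proof is left to an appendix. Here it comes first, and the bound on the means is its consequence. It also controls the classification error. Under the assumptions of Theorem~\ref{thm:main}, the function $f(\z)=-y\,h(\x)$ is $\eta$-robust with $\eta=l\rho/\gamma$, and $s=-\eta$ yields
\[
P\bigl(y\,h(\x)\le0\bigr)\le\hat P\bigl(y\,h(\x)\le l\rho/\gamma\bigr)+t ,
\]
with no factor $B$. If one is willing to quote the inequality $\Pr[\hat P(U)\le P(U)-u]\le e^{-2d_lu^2}$, $u>0$, of \citet{hoeffding}, then taking $u=t/2$ in place of line~\eqref{eq:markov} replaces $t$ by $t/2$ in all these bounds.

To apply Theorem~\ref{thm:main}, one needs a value of $l$. We close with the three similarities considered by \citet{nicolae}, for the Euclidean norm and for matrices $\A$ such that the values lie in $[-1,1]$. We write $q(\x,\x')=(\x-\x')^T\A(\x-\x')$.

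\begin{example}
For $K^1_{\A}=1-q$, one may take $l=4\|\A\|_2$.
\end{example}

\begin{example}
For $K^2_{\A}(\x,\x')=\x^T\A\x'$, one may take $l=\|\A\|_2$.
\end{example}

\begin{example}
For $K^3_{\A}=\exp(-q/(2\sigma^2))$, one may take $l=2\|\A\|_2/\sigma^2$.
\end{example}

\begin{proof}
On the unit ball, the gradient of $q$ in $\x$ is $(\A+\A^T)(\x-\x')$, of norm at most $4\|\A\|_2$. That of $K^2_{\A}$ is $\A\x'$, of norm at most $\|\A\|_2$. Finally, $K^3_{\A}\le1$ forces $q\ge0$ on $\mathcal{X}\times\mathcal{X}$, and $u\mapsto e^{-u}$ is $1$-Lipschitz on $[0,\infty)$.
\end{proof}

For $K^3_{\A}$, \citet{nicolae} state the constant above multiplied by $2\sinh(1/(2\sigma^2))$, which is too small when $\sigma$ is large. For $\A=\mathbf{I}$, $\sigma=2$ and a unit vector $\x$, it equals $\sinh(1/8)<0.13$, while $|K^3_{\A}(\x,\x)-K^3_{\A}(-\x,\x)|/2=(1-e^{-1/2})/2>0.19$. This does not affect their main theorem.

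\section{Conclusion}

We have given a self-contained proof of the robustness bound for classifiers learned from $(\epsilon,\gamma,\tau)$-good similarities. It consists of one use of Markov's inequality with a union bound, one set inclusion and one integral. The randomness of the sample enters only through the inequalities $P(U)\le\hat P(U)+t$ for unions of cells. Any other sampling model in which these can be established, for instance one with dependent examples, therefore inherits the guarantees on the loss and on the classification error.

\end{document}
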